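\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Ideal Formulations and Approximation Schemes for Maximum-Reliability Stochastic Network Interdiction on Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum-reliability stochastic network interdiction problem (SNIP) on planar networks. A defender places sensors at checkpoints, after which an attacker with a random origin and destination takes the path on which detection is least likely. Towle and Luedtke proposed convexifying this problem one path at a time. We show that, for a common destination, convexifying three paths at a time gives the entire convex hull. The resulting linear program covers all origins and includes the budget constraint. For unit costs, it has polynomial size whenever paths cross a bounded number of checkpoints. We then allow arbitrarily many checkpoints on a path, provided each detects the attacker with probability bounded away from zero even without a sensor. For one destination, we obtain a polynomial-time additive approximation scheme. We also obtain a scheme for every scenario distribution in which origin and destination have bounded mutual information. It takes polynomial time when roads are two-way and quasi-polynomial time otherwise. Neither scheme exceeds the budget. The exponents for one destination are optimal up to constant factors under the Exponential Time Hypothesis. Exact optimization is NP-hard with three destinations, and approximation is NP-hard if either planarity or the bound on mutual information is dropped.

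\medskip
\noindent\textbf{Keywords.} Network interdiction; stochastic programming; extended formulations; planar graphs; approximation schemes
\end{abstract}

\section{Introduction}

In a network interdiction problem, a defender spends a budget on changes to a network that an attacker will later use. A prominent application is the placement of radiation sensors against nuclear smuggling \cite{morton2007,pan2003}. There the network is a transportation system, and sensors can be installed only at designated checkpoints, such as border crossings.

The maximum-reliability stochastic network interdiction problem (SNIP) of Pan et al.~\cite{pan2003} models this application. Each arc has a probability of being crossed undetected, and a sensor lowers that probability. The attacker sees the sensors and chooses a most reliable path. The defender knows only the distribution of the attacker's origin and destination, and minimizes the probability that the attacker arrives undetected.

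Much of the work on SNIP seeks stronger linear programming (LP) relaxations. Examples are step inequalities \cite{morton2007,pan2008}, strengthened Benders cuts \cite{bodur2017}, and Lagrangian cuts \cite{chen2022}. Towle and Luedtke \cite{towle2017} group the scenarios by destination and, separately, study the convex hull associated with each individual path. They prove that the path hulls are at least as strong as the standard relaxation. In their experiments, however, the two approaches leave nearly the same average LP gaps, between about $4\%$ and $37\%$. The closest convex hull result that we know of is due to Sullivan et al.~\cite{sullivan2014}. It treats a known origin and destination, a cardinality budget, and paths that cross exactly one checkpoint.

We show that planarity makes the stochastic problem tractable, in two senses.

First, we combine the two ideas of \cite{towle2017} into an ideal formulation for all scenarios with a common destination (Theorem~\ref{thm:ideal}). We triangulate the network, let each face choose a path to the destination for each of its three corners, and require neighboring faces to agree in distribution. This LP is integral, although the network may have arbitrarily large treewidth. If paths cross at most $k$ checkpoints and costs are unit, its size is polynomial for each fixed $k$. The reliabilities and the distribution of the origin are unrestricted. The formulation also gives an additive approximation scheme when $k$ is unbounded but every checkpoint has some fixed chance of detecting the attacker without a sensor.

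Second, under the same assumption on checkpoints, we give an additive approximation scheme for many destinations (Theorem~\ref{thm:scheme}). It requires only that origin and destination have bounded mutual information. This includes a bounded number of destinations, independent origins and destinations, and mixtures of boundedly many independent distributions. Without this condition the problem is hard to approximate. Thus the obstacle on planar networks is dependence between origin and destination, rather than the number of scenarios. We are not aware of an earlier approximation scheme for SNIP on planar networks.

With one scenario, SNIP is a form of shortest-path interdiction. That problem is hard to approximate in general networks \cite{khachiyan2008}. Pan and Schild \cite{panschild} show that it is strongly NP-hard in planar digraphs and list its approximability there as open. More recently, Zhou et al.~\cite{zhou2026} characterize when interdiction objectives are submodular or supermodular, and Croella et al.~\cite{croella2026} strengthen formulations with multiple origin--destination pairs. Planarity has long been known to help in maximum-flow interdiction \cite{phillips1993,zenklusen2010}, where a solution is certified by one cycle in the dual graph. In SNIP, the certificate is an entire tree of paths that changes with the sensors.

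Our proofs use several known ideas. Separators made of shortest paths of an unknown solution appear in the facility location algorithms of Marx and Pilipczuk \cite{marxpilipczuk}. Martin et al.~\cite{martin1990} turn dynamic programs into LPs, and Williams \cite{williams2002} uses complementary primal and dual spanning trees to obtain an integral LP. Section~\ref{sec:scheme} uses Thorup's layering of planar digraphs \cite{thorup2004}, Baker's shifting argument \cite{baker1994}, and weak regularity \cite{frieze1999}. It enumerates rounded distances on separators in the spirit of Eisenstat et al.~\cite{eisenstat2014}.

Section~\ref{sec:problem} defines the problem and its parameters. Section~\ref{sec:ideal} develops the ideal formulation, and Section~\ref{sec:scheme} treats many destinations. Section~\ref{sec:lower} contains the lower bounds.

\section{Problem statement and existing results}\label{sec:problem}

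Let $(N,A)$ be a directed network, in which parallel arcs are allowed. The terms \emph{planar}, \emph{connected} and \emph{component} refer to the underlying undirected graph. The interdictable arcs $D\subseteq A$ are called \emph{checkpoints}, and all other arcs are called \emph{roads}. Let $m=|D|$. Arc $a$ is crossed undetected with probability $r_a\in(0,1]$. A sensor on $a\in D$ costs $c_a>0$ and changes this probability to $q_a\in[0,r_a)$.

A \emph{plan} is a vector $x\in\{0,1\}^D$. It is \emph{feasible} if $\sum_a c_ax_a\le b$, where $b\ge0$ is the budget. Write $\sigma_a(x)=q_a$ if $a\in D$ and $x_a=1$, and $\sigma_a(x)=r_a$ otherwise. The \emph{reliability} of a directed path $P$ is $\prod_{a\in P}\sigma_a(x)$. Let $R_x(s,t)$ be the largest reliability of an $s$--$t$ path, or $0$ if there is none. Scenario $(s,t)\in N\times N$ has probability $p_{st}\ge0$. SNIP is the problem
\begin{equation}\label{eq:snip}
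V^*=\min\{V(x)\colon x\text{ is a feasible plan}\},\qquad V(x)=\sum_{s,t}p_{st}R_x(s,t).
\end{equation}
All data are rational, and $L$ denotes the encoding length of the instance.

\subsection{Path-based relaxation}

For a path $P$, let
\[
H_P=\Big\{(x,\pi)\in\{0,1\}^D\times\R\colon \pi\ge\prod_{a\in P}\sigma_a(x)\Big\}.
\]
The relaxation of Towle and Luedtke minimizes $\sum p_{st}\pi_s^t$ subject to the budget constraint and
\begin{equation}\label{eq:pathrelax}
(x,\pi_s^t)\in\conv(H_P)\qquad\text{for every scenario $(s,t)$ and simple $s$--$t$ path $P$.}
\end{equation}
Its bound is at least that of the standard deterministic equivalent formulation \cite[Theorem~1]{towle2017}. It can nevertheless be weak on very simple planar networks. Take $m$ parallel unit-cost checkpoints from $s$ to $t$, with $r_a=1$, $q_a=0$ and $b=m-1$. Then $V^*=1$, while $x_a=1-1/m$ and $\pi_s^t=1/m$ satisfy \eqref{eq:pathrelax}. An exact formulation must therefore couple different paths.

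\subsection{Depth and mutual information}

\begin{definition}
Let $\eps\in[0,1)$. A simple directed path $P$ is \emph{$\eps$-short} if $\prod_{a\in P}r_a>\eps$. The \emph{$\eps$-depth} of the network is the largest number of checkpoints on an $\eps$-short path. The \emph{depth} is the $0$-depth.
\end{definition}

Depth one corresponds to the single-border model of \cite{morton2007}, and $k$ successive one-way borders give depth at most $k$. There is no limit on the number of roads in a path. The $\eps$-depth is also bounded under the assumption
\begin{equation}\label{eq:baseline}
r_a\le\rho\quad\text{for all }a\in D,\qquad\text{where $\rho<1$ is a constant.}
\end{equation}
This says that a checkpoint without a sensor detects the attacker with probability at least $1-\rho$. Under \eqref{eq:baseline}, the $\eps$-depth is at most $\log(1/\eps)/\log(1/\rho)$ for every $\eps>0$, wherever the checkpoints are located.

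Let $\mu_s=\sum_tp_{st}$ and $\nu_t=\sum_sp_{st}$. The \emph{mutual information} of origin and destination is
\[
I=\sum_{s,t\colon p_{st}>0}p_{st}\ln\frac{p_{st}}{\mu_s\nu_t}.
\]
It is $0$ when they are independent. It is at most $\ln j$ when $p$ is a mixture of $j$ product distributions, and in particular when there are $j$ destinations.

\section{Ideal formulation for one destination}\label{sec:ideal}

Fix a destination $t$ and a rational $\eps\in[0,1)$. Assume that the network is planar with $\eps$-depth at most $k$, and for now that $c$ and $b$ are integral. We describe the convex hull of
\[
X_t^\eps=\big\{(x,\pi)\colon x\text{ is a feasible plan},\ \pi_v=\max\{\eps,R_x(v,t)\}\text{ for all }v\in N\big\}.
\]
The exact problem is the case $\eps=0$.

Subdivide every arc. Its first half keeps the data of the arc, and its second half is a road with $r=1$. This preserves the reliabilities between original nodes, and every $\eps$-short path ending at $t$ still has at most $k$ checkpoints. The underlying graph is now simple. Extend it to a simple plane triangulation $H$ with $n=O(|N|+|A|)$ nodes, where $n\ge4$. The added edges carry no arcs. Fix any spanning tree $T_0$ of $H$.

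\subsection{Routes}

Number the arcs $1,2,\ldots$, and give arc $i$ the tie-breaking weight $2^i$. Under a plan $x$, rank the directed walks of positive reliability between two nodes by higher reliability, and then by smaller total weight. Removing a cycle improves a walk. Hence the best walk is a unique simple path, and its subpaths are best between their own ends. Call a path \emph{canonical} if it is best among the walks with the same ends that use only roads. This notion does not depend on $x$. Every subpath of a best path that consists of roads is canonical.

\begin{definition}
A \emph{route} of a node $v$ is a simple $v$--$t$ path $P$ in $H$, with marks on some edges, of one of the following kinds.
\begin{itemize}[itemsep=0pt]
\item A \emph{live} route is a directed path with at most $k$ checkpoints, whose maximal road subpaths are canonical. Each checkpoint is marked $0$ or $1$. The value $\val(P)$ is the reliability obtained by placing sensors on the checkpoints marked $1$. We require $\val(P)>\eps$.
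\item A \emph{dead} route follows $T_0$ toward $t$ for one or more edges, which are marked $*$, and then follows a live route. Its value is $\eps$.
\end{itemize}
Two routes are \emph{compatible} if, for every node $w$ on both, their parts from $w$ to $t$ coincide, including the marks.
\end{definition}

The only route of $t$ is the trivial path, which has value $1$. A live route of $v$ is determined by its sequence of marked checkpoints. Thus each node has at most $(2m+1)^k$ live routes and at most $n(2m+1)^k$ routes in total.

Given a plan $x$ and routes $P_i,P_j$ for the ends of an arc $a=(i,j)$, consider the conditions
\begin{subequations}\label{eq:local}
\begin{align}
&\val(P_i)\ge\sigma_a(x)\val(P_j),\label{eq:local1}\\
&\text{if $a\in D$ and $P_i$ is live and begins with $a$, then its mark on $a$ is $x_a$.}\label{eq:local2}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:routes}
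For every plan $x$, there are pairwise compatible routes $P_v$, one for each node, that satisfy \eqref{eq:local} for all arcs. Every such family has $\val(P_v)=\max\{\eps,R_x(v,t)\}$ for all $v$.
\end{lemma}
\begin{proof}
If $R_x(v,t)>\eps$, let $P_v$ be the best $v$--$t$ path, marked according to $x$. It is $\eps$-short, so it is a live route. Every node $w$ on it has $R_x(w,t)>\eps$, and $P_w$ is its suffix from $w$. For any other $v$, follow $T_0$ to the first node $w$ with $R_x(w,t)>\eps$, and continue along $P_w$. These routes are simple and pairwise compatible. They have the stated values, and hence satisfy \eqref{eq:local}.

Conversely, take any such family. Applying \eqref{eq:local1} along a most reliable path gives $\val(P_v)\ge R_x(v,t)$, and all values are at least $\eps$. A dead route has value exactly $\eps$. If $P_v$ is live, compatibility makes each checkpoint $(i,j)$ on it the first arc of the live route $P_i$. By \eqref{eq:local2}, the marks of $P_v$ agree with $x$, so $\val(P_v)\le R_x(v,t)$.
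\end{proof}

\subsection{Face-based formulation}

Suppose the ends of an edge $e=uv$ of $H$ have compatible routes $P_u$ and $P_v$. We call $e$ \emph{used} if it is the first edge of one of these routes, and \emph{free} otherwise. A free edge forms a simple cycle $C_e$ with the parts of $P_u$ and $P_v$ up to their first common node. This cycle divides the faces of $H$ into two \emph{sides}, each containing one of the two faces at $e$. These notions depend only on $P_u$ and $P_v$.

Assign every arc $a$ to a face $F(a)$ incident with its edge, and every node $v$ to an incident face $F(v)$.

\begin{definition}
A \emph{state} $\xi$ of a face $F$ consists of
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item pairwise compatible routes $P_v(\xi)$ for the three corners $v$ of $F$;
\item a value $x_a(\xi)\in\{0,1\}$ for each checkpoint assigned to $F$;
\item an integer $y_e\ge0$ for each free edge $e$ of $F$.
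\end{enumerate}
Its \emph{load} is $\lambda(\xi)=\sum_{a\in D\colon F(a)=F}c_ax_a(\xi)$. We require that \eqref{eq:local} holds for all arcs assigned to $F$, and that $\lambda(\xi)+\sum_ey_e\le b$.
\end{definition}

For a free edge $e$ of $F$, call the side of $C_e$ containing $F$ the \emph{near side}, and the other the \emph{far side}. The number $y_e$ represents the money spent on the far side. The \emph{trace} $\xi|_e$ of a state on an edge $e$ of $F$ records the routes of the two ends of $e$. If $e$ is free, the trace also attaches a number to each side of $C_e$: the far side receives $y_e$, and the near side receives $\lambda(\xi)+\sum_{e'\ne e}y_{e'}$. The trace identifies the sides as sets of faces, and does not record which was near.

Let $\Xi(F)$ be the set of states of $F$. Our formulation has a variable $z_\xi$ for every state:
\begin{subequations}\label{eq:lp}
\begin{alignat}{2}
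\sum_{\xi\in\Xi(F)}z_\xi&=1, &&F\text{ a face},\label{eq:lp1}\\
\sum_{\xi\in\Xi(F)\colon\xi|_e=\tau}z_\xi&=\sum_{\xi\in\Xi(F')\colon\xi|_e=\tau}z_\xi,\qquad &&e\text{ an edge with faces }F,F',\ \tau\text{ a trace},\label{eq:lp2}\\
z&\ge0,\label{eq:lp3}\\
x_a&=\sum_{\xi\in\Xi(F(a))}x_a(\xi)\,z_\xi, &&a\in D,\\
\pi_v&=\sum_{\xi\in\Xi(F(v))}\val(P_v(\xi))\,z_\xi,\qquad &&v\in N.
\end{alignat}
\end{subequations}

\begin{theorem}\label{thm:ideal}
Let the network be planar with $\eps$-depth at most $k$, and let $c$ and $b$ be integral. Then $z$ is binary at every extreme point of \eqref{eq:lp}, and the projection of \eqref{eq:lp} onto $(x,\pi)$ is $\conv(X_t^\eps)$. The formulation has
\[
O\big(n^4(2m+1)^{3k}(b+1)^3\big)
\]
variables and constraints.
\end{theorem}

Agreement constraints such as \eqref{eq:lp2} are exact when they are arranged along a tree, but here they follow the whole dual graph. The next two lemmas show that the states themselves select a suitable tree. We only need to enforce agreement across free edges, and agreement across used edges then follows.

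For a state $\xi$, let $U_\xi$ be the union of its three routes. By compatibility, each node $w$ of $U_\xi$ has the same marked suffix in all of these routes that contain it. Denote this suffix by $\xi[w]$. It follows that $U_\xi$ is a tree, and that an edge of the face lies in $U_\xi$ exactly when it is used. In particular, every state has a free edge.

\begin{lemma}\label{lem:sides}
For a state $\xi$ of $F$, the far sides of the free edges partition the faces of $H$ other than $F$.
\end{lemma}
\begin{proof}
Let $G$ be the plane graph formed by $U_\xi$ and the free edges. Then $F$ is a face of $G$, and $U_\xi$ is a spanning tree of $G$. The duals of the free edges therefore form a spanning tree of the dual of $G$. All of them are incident with $F$, so this tree is a star. Thus every other face of $G$ lies across exactly one free edge $e$ from $F$. That face is on the far side of $C_e$. It is on the near side of $C_{e'}$ for each free edge $e'\ne e$, because $e$ is not on $C_{e'}$. Every face of $H$ is contained in one face of $G$, which proves the claim.
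\end{proof}

A \emph{consistent selection} is a choice of one state for each face such that the two traces on every edge are equal.

\begin{lemma}\label{lem:glue}
Let $\mathcal S$ be a nonempty set of states. Suppose that, for every $\xi\in\mathcal S$ and every edge $e$ of its face, the other face at $e$ has a state in $\mathcal S$ with trace $\xi|_e$. Then $\mathcal S$ contains a consistent selection with total load at most $b$.
\end{lemma}
\begin{proof}
Let $\xi\in\mathcal S$ be a state of $F$, let $e$ be a free edge of $\xi$, and let $Z$ be its near side. We claim that we can choose a state in $\mathcal S$ for every face of $Z$, with $\xi$ chosen for $F$, so that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the traces agree on every edge with both faces in $Z$;
\item every chosen state gives the route $\xi[w]$ to each of its corners $w$ on $C_e$;
\item the total load is the number that $\xi|_e$ attaches to $Z$.
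\end{enumerate}

We use induction on $|Z|$. Let $e_1,\ldots,e_j$, with $0\le j\le2$, be the other free edges of $\xi$. For each $e_i$, take a state $\xi_i\in\mathcal S$ of the face across $e_i$ with the same trace. Then $e_i$ is free in $\xi_i$ and has the same cycle. Its near side $Z_i$ for $\xi_i$ is its far side for $\xi$. By Lemma~\ref{lem:sides}, the sets $\{F\},Z_1,\ldots,Z_j$ partition $Z$. Choose the states on each $Z_i$ by applying the induction hypothesis to $\xi_i$ and $e_i$.

Consider a node $w$ incident both with a face in $Z_i$ and with a face outside $Z_i$. It lies on $C_{e_i}$, and hence on a route shared by $\xi$ and $\xi_i$. Every state chosen on $Z_i$ with corner $w$ therefore gives it the route $\xi_i[w]=\xi[w]$. Each node of $C_e$ is incident with a face outside $Z$, so (b) follows.

For (a), it remains to consider an edge whose faces lie in different parts of the partition. Such an edge lies on some $C_{e_i}$. If it is $e_i$, the traces agree by the choice of $\xi_i$. Otherwise it belongs to $U_\xi$. By the preceding paragraph, both states then give each of its ends $w$ the route $\xi[w]$. The edge is used in both states, and its traces agree. Finally, the total load is $\lambda(\xi)+\sum_iy_{e_i}$, which is (c). This proves the claim.

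Now take any $\xi\in\mathcal S$, a free edge $e$ of $\xi$, and a state $\xi'\in\mathcal S$ across $e$ with the same trace. Apply the claim to both. The resulting states cover all faces and agree on $e$. By (b), the other edges of $C_e$ are used and have equal traces. By (c), the total load is $\lambda(\xi)+\sum_{e'}y_{e'}\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
Let $x$ be a feasible plan. Take the routes of Lemma~\ref{lem:routes}, and at each face let $y_e$ be the total load on the far side of $e$. By Lemma~\ref{lem:sides}, each face has $\lambda(\xi)+\sum_ey_e=\sum_ac_ax_a\le b$, and every trace attaches to each side its actual load. We obtain a consistent selection. Its characteristic vector satisfies \eqref{eq:lp} and projects to the point of $X_t^\eps$ determined by $x$.

Conversely, let $z$ be an extreme point of the polytope \eqref{eq:lp1}--\eqref{eq:lp3}. By \eqref{eq:lp2}, its support satisfies the hypothesis of Lemma~\ref{lem:glue}. The support thus contains a consistent selection of total load at most $b$. Let $z'$ be its characteristic vector. For small $\delta>0$, both points $z\pm\delta(z-z')$ are feasible. Hence $z=z'$.

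Consecutive faces around a node $v$ share an edge at $v$, so the selection gives $v$ a single route $P_v$. If $vw$ is the first edge of $P_v$, then $P_v$ and $P_w$ occur in a common state, so $P_w$ is the suffix of $P_v$ from $w$. Repeating this along $P_v$ shows the same for all its nodes. The routes are therefore pairwise compatible. They satisfy \eqref{eq:local} for all arcs, and the selected plan is feasible. By Lemma~\ref{lem:routes}, $z$ projects to a point of $X_t^\eps$.

There are $2n-4$ faces, each with at most $8\big(n(2m+1)^k\big)^3(b+1)^3$ states. Each state has three traces, which gives the size bound.
\end{proof}

\subsection{Exact and approximate algorithms}

\begin{corollary}\label{cor:one}
Consider planar instances with one destination and any distribution of the origin.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the depth is at most $k$ and $c,b$ are integral, SNIP can be solved in time $L^{O(k+1)}(b+1)^{O(1)}$. For unit costs and fixed $k$, this is polynomial.
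\item If the $\eps$-depth is at most $k$, where $\eps>0$, then for arbitrary costs a feasible plan with $V(x)\le V^*+2\eps$ can be found in time polynomial in $L^{k+1}$, $1/\eps$ and the encoding length of $\eps$.
\item Under \eqref{eq:baseline}, a feasible plan with $V(x)\le V^*+\eps$ can be found in time $L^{O(1+\log(1/\eps))}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), find an extreme point of \eqref{eq:lp}, with $\eps=0$, that minimizes $\sum_sp_{st}\pi_s$. With unit costs we may assume $b\le m$.

For (ii), note that the proof of Theorem~\ref{thm:ideal} applies to any nonnegative integer load determined by the routes and sensor values of a state. Use
\[
\lambda(\xi)=\sum_{v\colon F(v)=F}\big\lfloor np_{vt}\val(P_v(\xi))/\eps\big\rfloor,
\]
and replace $b$ in the definition of a state by an integer $W$. By Lemma~\ref{lem:routes}, the total load depends only on the plan. For $W=0,\ldots,\lfloor n/\eps\rfloor$, minimize $\sum_ac_ax_a$ over the resulting LP. Take the first $W$ for which the minimum is at most $b$, and an extreme optimal solution $x$. Comparison with an optimal plan gives $W\le n(V^*+\eps)/\eps$. Hence $V(x)\le\eps(W+n)/n\le V^*+2\eps$.

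For (iii), apply (ii) with $1/\lceil2/\eps\rceil$ in place of $\eps$, using the bound on the $\eps$-depth that follows \eqref{eq:baseline}.
\end{proof}

Reversing all arcs gives the same results for one origin and many destinations. For a general scenario distribution, one can impose \eqref{eq:lp}, with $\eps=0$, for every destination and a common $x$. With unit costs and fixed depth, this is a polynomial-size relaxation. It implies every linear inequality that is valid for a single set $X_t^0$, and in particular it implies \eqref{eq:pathrelax}.

\section{Approximation scheme for many destinations}\label{sec:scheme}

Paths to different destinations can cross, so they do not form one tree. We instead certify most of the distances with a bounded number of rounded node potentials. We say that \emph{roads are two-way} if each road $(i,j)$ has an opposite road $(j,i)$ with the same reliability. This places no condition on checkpoints.

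\begin{theorem}\label{thm:scheme}
Fix a rational $\eps\in(0,1)$, an integer $k$ and a number $I_0$. For planar instances with $\eps$-depth at most $k$ and mutual information at most $I_0$, a feasible plan with $V(x)\le V^*+13\eps$ can be found in time $L^{O(\log|N|)}$. If roads are two-way, it can be found in time $L^{O(1)}$.
\end{theorem}

Under \eqref{eq:baseline}, a suitable $k$ exists for every $\eps$. The theorem then gives an additive approximation scheme for arbitrary costs and sensor reliabilities.

In this section, hidden constants depend only on $\eps$, $k$ and $I_0$, and \emph{short} means $\eps$-short. Choose a rational $\theta\in(0,1)$ and an integer $J$ with
\begin{equation}\label{eq:theta}
\theta^{-(6k+5)}\le1+\eps,\qquad\theta^J\le\eps.
\end{equation}
Give arc $a$ the length $\ell_a(x)=\log_\theta\sigma_a(x)\in[0,\infty]$. Without sensors, a short path has length less than $J$. Every comparison of lengths made by the algorithm can be carried out exactly on the corresponding rational reliabilities.

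Let $d_x$ denote directed distance under plan $x$, and let $d^\circ$ denote directed distance using roads only. A \emph{chain} is a sequence of distinct nodes such that $d^\circ(u,v)\le1$ whenever $u$ precedes $v$. Every subsequence of a chain is a chain.

\subsection{Separators made of chains}

We use the following form of the planar separator theorem \cite{lipton1979,thorup2004}. Given a planar graph with a rooted spanning tree and nonnegative node weights, one can find in polynomial time three tree paths from the root whose deletion leaves no component with more than half the total weight. The layering in the next proof is that of Thorup \cite{thorup2004}.

\begin{lemma}\label{lem:separator}
In polynomial time, we can delete arcs so that the objective value of each plan decreases by at most $2\eps$ and the remaining network has the following property. For any nonnegative node weights, we can find in polynomial time at most $h=O(1)$ chains whose deletion leaves no component with more than half the total weight. If roads are two-way, they remain so.
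\end{lemma}
\begin{proof}
Delete the arcs with $r_a\le\eps$, which lie on no short path. In each component, let layer $0$ be one arbitrary node. For odd $i$, layer $i$ consists of the nodes not yet placed that can be reached from an earlier layer by a short path. For even $i>0$, it consists of the nodes not yet placed that can reach an earlier layer by a short path. Every remaining arc is itself a short path, so at most $2|N|$ layers exhaust the component.

Every short path lies in three consecutive layers. Indeed, suppose its lowest layer is $i$ and it meets that layer at $v$. Its parts before and after $v$ are short, so all its nodes have been placed by step $i+2$.

Group the layers of each component into blocks of $w=\lceil4/\eps\rceil$ consecutive indices, using one of the $w$ possible offsets. Call an origin \emph{exposed} if its index is among the first two or last two of its block. Each origin is exposed for four offsets. Choose an offset for which the exposed origins have probability at most $\eps$, and delete the arcs between different blocks. All short paths from unexposed origins survive. Their reliabilities therefore decrease by at most $\eps$, and the objective decreases by at most $2\eps$. Opposite roads of equal reliability are kept or deleted together.

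Now consider node weights. If no block has more than half the weight, no chains are needed. Otherwise consider that block. Before the deletions between blocks, each layer $i\ge1$ is joined to the earlier layers by a forest of most reliable paths without sensors. These paths are short, and all their nodes except one end lie in layer $i$. The forests together form a spanning tree in which every initial set of layers is connected.

Contract the layers before the block to a root of weight zero, and delete the layers after it. If there is no earlier layer, use layer $0$ as the root. The result is planar. Apart from the contracted root, the nodes of any tree path from the root are covered by at most $w$ short directed paths inside the block. Apply the separator theorem to obtain at most $3w$ such paths. Break each of them at its checkpoints, and wherever the integer part of the accumulated length increases. This gives at most $J+k$ chains per path, so we may take $h=3w(J+k)$.
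\end{proof}

From now on, $d_x$, $d^\circ$ and $R_x$ refer to the remaining network, and $V'$ denotes its objective. Thus $V'\le V\le V'+2\eps$.

We partition $N$ into chains and arrange them in a rooted forest $\mathcal F$. Given a component $U$, apply Lemma~\ref{lem:separator} with weight $1$ on $U$ and $0$ elsewhere. Restrict the chains to $U$, make them disjoint, and arrange the nonempty ones along a descending path of $\mathcal F$. Below the last chain, attach the trees built recursively for the components of the rest of $U$. These components have at most $|U|/2$ nodes, so $\mathcal F$ has height $O(\log|N|)$.

Call two nodes \emph{related} if their chains are equal or one is an ancestor of the other. For any path in the network, the first chain of the construction that meets it is an ancestor of all the other chains that meet it. Hence every path contains a node related to both of its ends, and the ends of every arc are related.

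\subsection{Certifying distances with few potentials}

For $B\subseteq N$, write $d_x(s,B)=\min_{t\in B}d_x(s,t)$. The next lemma says that destinations can be grouped so that, for most pairs, the nearest member of the group is almost as far away as the actual destination.

\begin{lemma}\label{lem:classes}
For every $\delta>0$, there is an integer $\kappa$, depending only on $\delta$, $h$ and $J$, with the following property. For every plan $x$, there is a partition of $N$ into at most $\kappa$ classes such that, with $B(t)$ the class of $t$,
\begin{equation}\label{eq:good}
\min\{J,d_x(s,B(t))\}\ge\min\{J,d_x(s,t)\}-3
\end{equation}
for all pairs $(s,t)$ outside a set of $\mu\otimes\nu$-measure at most $\delta$.
\end{lemma}
\begin{proof}
We may assume $\delta<1$. In each of $\lceil\log_2(4/\delta)\rceil$ rounds, apply Lemma~\ref{lem:separator} to the restriction of $\nu$ to every current component of mass greater than $\delta/4$, and delete the chains found. There are fewer than $4/\delta$ such components per round. We obtain a family $\mathcal Q$ of boundedly many chains whose deletion leaves components of mass at most $\delta/4$. Merge these components into at most $4/\delta+1$ \emph{groups}, each of mass at most $\delta/2$.

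For $Q\in\mathcal Q$ and $i\in\{0,\ldots,J\}$, let $\first(s,Q,i)$ be the first node $v$ of $Q$ with $d_x(s,v)\le i$. Let $\last(t,Q,i)$ be the last node $v$ of $Q$ with $d_x(v,t)\le i$. Either may be undefined. Give $v\in Q$ the weight
\[
\sum_{i=0}^J\mu\{s\colon\first(s,Q,i)=v\}.
\]
The total weight of $Q$ is at most $J+1$. Let $\delta'=\delta/\big(2(|\mathcal Q|+1)(J+1)\big)$. Greedily cut $Q$ into at most $2(J+1)/\delta'+1$ intervals, each of which is a single node or has weight at most $\delta'$.

The \emph{type} of $t$ records its group, if any. For every $Q$ and $i$, it also records the interval containing $\last(t,Q,i)$, if any. The classes are the sets of nodes of equal type, and their number is bounded as required.

Call $(s,t)$ \emph{bad} if $s$ and $t$ are in the same group, or if an interval of some $Q$ with more than one node contains both $\first(s,Q,i)$ and $\last(t,Q,i')$ for some $i,i'$. The first event has measure at most $\delta/2$. For each fixed $t$, the second has $\mu$-measure at most $|\mathcal Q|(J+1)\delta'\le\delta/2$.

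Suppose $(s,t)$ is not bad, and let $t'\in B(t)$ satisfy $d_x(s,t')<J$. A shortest $s$--$t'$ path meets some $Q\in\mathcal Q$, since otherwise $s$, $t'$ and $t$ would be in one group. Let $v$ be a node where it does, and put $i=\lceil d_x(s,v)\rceil$ and $i'=\lceil d_x(v,t')\rceil$. In the order of $Q$,
\[
\first(s,Q,i)\le v\le\last(t',Q,i').
\]
The node $\last(t,Q,i')$ exists and lies in the same interval as $\last(t',Q,i')$. Either $\first(s,Q,i)$ lies in an earlier interval, or all three lie in one interval, which must then be a single node. In both cases $\first(s,Q,i)\le\last(t,Q,i')$. Since $Q$ is a chain,
\[
d_x(s,t)\le i+1+i'\le d_x(s,t')+3.
\]
This proves \eqref{eq:good} when $d_x(s,B(t))<J$. Otherwise \eqref{eq:good} is immediate.
\end{proof}

We now transfer this statement from $\mu\otimes\nu$ to $p$. Let $\phi(s,t)=p_{st}/(\mu_s\nu_t)$, with $\phi(s,t)=0$ when $p_{st}=0$. Let $C=\lceil e^{(I_0+1)/\eps}\rceil$. Since $\phi\ln\phi\ge-1$,
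\begin{equation}\label{eq:tail}
\sum_{\phi(s,t)>C}p_{st}\le\frac{I+1}{\ln C}\le\eps.
\end{equation}
Take $\kappa$ from Lemma~\ref{lem:classes} with $\delta=\eps/C$. The pairs that violate \eqref{eq:good} then have $p$-measure at most $2\eps$.

A \emph{labeling} is a map $f=(f_1,\ldots,f_\kappa)$ from $N$ to $\Sigma=\{0,\ldots,J\}^\kappa$. A pair $(x,f)$ is \emph{admissible} if, for every $j$,
\begin{enumerate}[label=(A\arabic*),itemsep=0pt,leftmargin=3em]
\item $f_j$ is nondecreasing along each chain of $\mathcal F$, and is constant on each chain if roads are two-way;
\item $f_j(u)\le f_j(v)+d^\circ(u,v)+2$ for all related nodes $u,v$;
\item $f_j(u)\le f_j(v)+\ell_a(x)+2$ for every checkpoint $a=(u,v)$.
\end{enumerate}
For $\alpha,\beta\in\Sigma$, let $\Delta(\alpha,\beta)=\max\{0,\max_j(\alpha_j-\beta_j)\}$. We estimate the objective by
\[
\Phi(f)=\sum_{s,t}p_{st}\,\theta^{\Delta(f(s),f(t))}.
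\]

\begin{lemma}\label{lem:labels}
Every admissible pair satisfies $V'(x)\le\Phi(f)+\eps$. Every plan $x$ belongs to an admissible pair with $\Phi(f)\le V'(x)+4\eps$.
\end{lemma}
\begin{proof}
Let $(x,f)$ be admissible. A road path from $u$ to $v$ contains a node related to both. Two applications of (A2) show that $f_j(u)-f_j(v)$ is at most the length of this path plus $4$. If $R_x(s,t)>\eps$, a most reliable simple $s$--$t$ path is short. It therefore consists of at most $k$ checkpoints and $k+1$ road paths. Using (A3) as well, we obtain
\[
\Delta(f(s),f(t))\le d_x(s,t)+6k+4.
\]
By \eqref{eq:theta}, $R_x(s,t)\le\theta^{\Delta(f(s),f(t))}+\eps$. This also holds when $R_x(s,t)\le\eps$, and the first claim follows.

For the second claim, take the classes $B_j$ of Lemma~\ref{lem:classes} and let $g_j(v)=\min\{J,d_x(v,B_j)\}$. Set any unused coordinates to zero. Then $g_j(u)\le g_j(v)+d_x(u,v)$ for all $u,v$. Define $f_j(v)$ by rounding down the minimum of $g_j$ over $v$ and the later nodes of its chain in $\mathcal F$. If roads are two-way, take the minimum over the whole chain instead. In either case (A1) holds and
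\[
g_j-2\le f_j\le g_j.
\]
These inequalities give (A2) and (A3).

If $(s,t)$ satisfies \eqref{eq:good} and $t\in B_j$, then $f_j(t)=0$ and $f_j(s)\ge\min\{J,d_x(s,t)\}-5$. Hence
\[
\theta^{\Delta(f(s),f(t))}\le(1+\eps)\max\{\eps,R_x(s,t)\}\le R_x(s,t)+2\eps.
\]
The other pairs contribute at most $2\eps$ to $\Phi(f)$.
\end{proof}

\subsection{Dynamic programming algorithm}

The function $\Phi$ couples nodes in different branches of $\mathcal F$. We remove this coupling with the weak regularity method of Frieze and Kannan \cite{frieze1999}. We use the following result of Alon and Naor \cite{alon2006}. There are an absolute constant $\gamma_0>0$ and a deterministic polynomial-time algorithm that, given a rational matrix, finds a submatrix whose sum has absolute value at least $\gamma_0$ times the largest possible.

\begin{lemma}\label{lem:histogram}
In polynomial time, we can compute nonnegative integer vectors $u_{v,\alpha}$ of dimension $O(1)$, for $v\in N$ and $\alpha\in\Sigma$, and a quadratic function $\Psi$, with the following property. For every labeling $f$, the vector $u(f)=\sum_vu_{v,f(v)}$ has entries $O(|N|)$ and satisfies $|\Psi(u(f))-\Phi(f)|\le3\eps$.
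\end{lemma}
\begin{proof}
Let $\phi'$ equal $\phi$ where $\phi\le C$, and $0$ elsewhere. Put $\gamma=\eps/|\Sigma|^2$. For a partition $\mathcal Y$ of $N$, let $\bar\phi$ be the $\mu\otimes\nu$-average of $\phi'$ on each product of two parts, and $0$ on products of measure zero.

Start from the trivial partition, and run the Alon--Naor algorithm on the matrix $\mu_s\nu_t(\phi'-\bar\phi)(s,t)$. If the sum found exceeds $\gamma_0\gamma$ in absolute value, refine $\mathcal Y$ by its row set and its column set, and repeat. By orthogonality of conditional expectations and the Cauchy--Schwarz inequality, each refinement increases $\sum\mu_s\nu_t\bar\phi(s,t)^2$ by at least $(\gamma_0\gamma)^2$. This quantity is at most $C^2$. The process therefore stops with $|\mathcal Y|=O(1)$, and then every submatrix sum has absolute value at most $\gamma$.

We now change the weights $p_{st}$ in $\Phi(f)$ three times. Replacing them by $\mu_s\nu_t\phi'(s,t)$ changes the sum by at most $\eps$, by \eqref{eq:tail}. Replacing $\phi'$ by $\bar\phi$ changes it by at most $|\Sigma|^2\gamma=\eps$, because $\theta^{\Delta(f(s),f(t))}\in[0,1]$ is constant on each set $f^{-1}(\alpha)\times f^{-1}(\beta)$. Finally, round every $\mu_v$ and $\nu_v$ down to a multiple of $\eps/(2C|N|)$. This removes at most $\eps/C$ of the product measure. As $\bar\phi\le C$, the sum changes by at most $\eps$.

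The resulting expression is a quadratic function of the rounded $\mu$-masses and $\nu$-masses of the sets $Y\cap f^{-1}(\alpha)$, for $Y\in\mathcal Y$ and $\alpha\in\Sigma$. Let $u(f)$ list these masses in units of $\eps/(2C|N|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
There are polynomially many possible vectors $u(f)$. For each, we compute a cheapest admissible pair by recursion on $\mathcal F$. Assign each checkpoint to the lower of the chains containing its ends.

A call receives a chain $Q$ and the labels on its proper ancestors. It returns a table giving, for each value of $\sum_vu_{v,f(v)}$ over the subtree of $Q$, the least cost of the checkpoints assigned to that subtree. The call tries every labeling of $Q$ that satisfies (A1). It checks (A2), in both directions, within $Q$ and between $Q$ and its ancestors. For each checkpoint assigned to $Q$, it takes the smaller value of $x_a$ that satisfies (A3), and rejects the labeling if neither does. It then calls the children of $Q$.

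No condition involves the subtrees of two different children. Their tables can thus be merged one at a time, by adding vectors and costs and keeping the least cost for each vector. The tables of the roots are merged in the same way.

A chain has at most $(|N|+1)^{\kappa J}$ labelings that satisfy (A1), and at most $|\Sigma|=O(1)$ if roads are two-way. The height of $\mathcal F$ is $O(\log|N|)$. The number of calls is therefore $|N|^{O(\log|N|)}$ in general and $|N|^{O(1)}$ for two-way roads. Each call does polynomial additional work.

Among the computed pairs of cost at most $b$, return one, $(x,f)$, that minimizes $\Psi(u(f))$. Let $x^*$ be an optimal plan, and let $f^*$ be its labeling from Lemma~\ref{lem:labels}. Lemma~\ref{lem:histogram} gives $\Phi(f)\le\Phi(f^*)+6\eps$. Hence
\[
V(x)\le V'(x)+2\eps\le\Phi(f)+3\eps\le\Phi(f^*)+9\eps\le V'(x^*)+13\eps\le V^*+13\eps.\qedhere
\]
\end{proof}

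\section{Lower bounds}\label{sec:lower}

\subsection{Dependence on depth and accuracy}

The Exponential Time Hypothesis (ETH) implies that $3$-colorability of graphs with $j$ vertices cannot be decided in time $2^{o(j)}$ \cite{impagliazzo2001}. We use it to show that the exponents in Corollary~\ref{cor:one} have the right order. The proof follows the grid tiling method of Marx \cite{marx2007}. A related use of the budget to force tightness appears in \cite{panschild}.

\begin{theorem}\label{thm:eth}
Assume ETH, and consider planar instances with one scenario, unit costs, $q=0$ and $r\le1/2$. No algorithm solves all such instances of depth at most $k$ in time $L^{o(k)}$. No algorithm, given $\eps$, achieves additive error $\eps$ in time $L^{o(\log(1/\eps))}$.
\end{theorem}
\begin{proof}
Pad a given graph to $k^2$ vertices, and split them into $k$ groups of size $k$. Put $B=3^k+1$, and number the colorings of each group by $1,\ldots,B-1$. Let $S_{ij}$ contain the pairs $(\alpha,\beta)$ for which coloring group $i$ by $\alpha$ and group $j$ by $\beta$ is proper on their union. For $i=j$, we also require $\alpha=\beta$. The graph is $3$-colorable exactly when there are $\alpha_1,\ldots,\alpha_k,\beta_1,\ldots,\beta_k$ with $(\alpha_i,\beta_j)\in S_{ij}$ for all $i,j$. We may assume that every $S_{ij}$ is nonempty.

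Take nodes $(i,j)$ for $0\le i,j\le k$, with $s=(0,0)$ and $t=(k,k)$. Join them by the following \emph{links} $e$, each with a set $Z_e$ of permitted lengths:
\begin{align*}
(i-1,j)&\to(i,j), & Z_e&=\{1,\ldots,B-1\},\\
(i,j-1)&\to(i,j), & Z_e&=\{B,2B,\ldots,(B-1)B\},\\
(i-1,j-1)&\to(i,j), & Z_e&=\{\alpha+B\beta\colon(\alpha,\beta)\in S_{ij}\}.
\end{align*}
This graph is planar, and every $s$--$t$ path has length less than $\Lambda=kB^2$. Call a choice of lengths $\ell_e\in Z_e$ \emph{tight} if all $s$--$t$ paths have equal length. In a tight choice, the three paths from $(i-1,j-1)$ to $(i,j)$ have equal length. By uniqueness of base-$B$ expansions, opposite sides of each cell then have equal length. So the first two kinds of link have lengths of the form $\alpha_i$ and $B\beta_j$, with $(\alpha_i,\beta_j)\in S_{ij}$. Conversely, such numbers give a tight choice. Thus a tight choice exists exactly when the graph is $3$-colorable.

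Let $E$ be the number of links. Fix one $s$--$t$ path through each link, and let $g_e\ge1$ count how many of these $E$ paths use $e$. If $Z_e=\{\zeta_1<\cdots<\zeta_w\}$, replace $e$ by one road of length $\zeta_w$ and, for each $i<w$, by $g_e(\zeta_{i+1}-\zeta_i)$ parallel unit-cost checkpoints of length $\zeta_i$. A sensor removes its arc. The shortest surviving arc has some length $\ell_e\in Z_e$, and the least cost of obtaining that length is $g_e(\ell_e-\min Z_e)$.

For each integer $\Gamma\in[1,\Lambda]$, consider the budget $b=E\Gamma-\sum_eg_e\min Z_e$, if it is nonnegative. A tight choice with path length $\Gamma$ can be obtained at cost $b$. Conversely, suppose a feasible plan gives $s$--$t$ distance at least $\Gamma$. The $E$ fixed paths have total length $\sum_eg_e\ell_e\le E\Gamma$, so all are shortest paths. Every link therefore lies on a shortest path, and its length is the difference of the distances of its ends from $s$. The choice is tight.

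Let $\theta=1-1/\Lambda$. Give an arc of length $\zeta$ the reliability $\theta^\zeta/4$ if its link is diagonal, and $\theta^\zeta/2$ otherwise. An $s$--$t$ path of length $\Gamma$ then has reliability $4^{-k}\theta^\Gamma$. Distinct objective values differ by at least $4^{-k-1}/\Lambda$. Additive error $\eps=4^{-k-2}/\Lambda$ therefore yields an optimal plan.

We have produced $2^{O(k)}$ instances, each with $L=2^{O(k)}$, depth at most $2k$, and $\log(1/\eps)=\Theta(k)$. Either algorithm in the statement would decide $3$-colorability in time $2^{o(k^2)}$.
\end{proof}

\subsection{Three destinations and one border}

The exact algorithm does not extend to a fixed number of destinations, even for the sensors $q=r/2$ tested in \cite{pan2008,towle2017}.

\begin{theorem}\label{thm:three}
SNIP is NP-hard on planar networks of depth one with three destinations, unit costs and $q=r/2$.
\end{theorem}
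\begin{proof}
We reduce from deciding whether a graph with edges $e_1,\ldots,e_M$, where $M\ge2$, has a clique of size $w$. Arrange $M$ blocks of positions along a line, and number all positions $1,\ldots,m$. Each block has one copy of every vertex, and the order of the vertices reverses from one block to the next.

For each $l<M$, pair the two copies of each vertex in blocks $l$ and $l+1$. These pairs have weight $M+1$, and belong to family $1$ if $l$ is odd and to family $2$ if $l$ is even. Family $3$ pairs the copies of the ends of $e_l$ in block $l$, with weight $1$, for every $l$. Within each family, any two pairs span nested or disjoint intervals.

Let $b=wM$, and consider a set $S$ of at most $b$ positions. Split the selected copies of each vertex into maximal runs of consecutive blocks. The number of heavy pairs inside $S$ is $|S|$ minus the number of runs. It is at most $|S|(1-1/M)\le w(M-1)$, with equality throughout only if $S$ consists of all copies of $w$ vertices. The light pairs have total weight $M$. Hence some $S$ contains pairs of total weight at least $(M+1)w(M-1)+\binom w2$ exactly when the clique exists.

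We realize this objective by a planar network with $r_a=2^{-\text{length of }a}$, so that a sensor adds $1$ to a length. Put $\gamma_j=jm+1$ for $j=1,2,3$, and $K=4\gamma_3m$.
\begin{itemize}[itemsep=0pt]
\item The upper grid has rows $y=1,\ldots,3m$ from top to bottom and columns $0,\ldots,m$. Rightward arcs in row $y$ have length $4y$. Downward arcs in columns $1,\ldots,m$ have length $0$.
\item The lower grid has rows $j=3,2,1$ from top to bottom and columns $1,\ldots,m$. Rightward arcs in row $j$ have length $4\gamma_j$, and downward arcs have length $0$. Destination $t_j$ is the right end of row $j$.
\item Checkpoint $a\in\{1,\ldots,m\}$ leads from the bottom of column $a$ in the upper grid to its top in the lower grid. It has length $2a^2$.
\item Each pair in family $j$ has its own origin, with destination $t_j$ and probability proportional to its weight. For each position $i$ of the pair, a road of length $K-4\gamma_jm+2i^2$ leads from the origin to the left end of row $\gamma_j-i$ of the upper grid.
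\end{itemize}
The three families use disjoint intervals of rows, and the pairs within a family do not cross. The origins can therefore be drawn to the left of the upper grid without crossings. The depth is one.

In the upper grid it is cheapest to move right before moving down. In the lower grid it is cheapest to move down first. The shortest path to $t_j$ that starts with the road for position $i$ and uses checkpoint $a$ thus has length
\[
(K-4\gamma_jm+2i^2)+4(\gamma_j-i)a+2a^2+x_a+4\gamma_j(m-a)=K+2(a-i)^2+x_a.
\]
The minimum over $a$ is $K+x_i$. The scenario of the pair $\{i,i'\}$ therefore has reliability $2^{-K}(1-x_ix_{i'}/2)$. Minimizing $V$ is the same as maximizing the weight of the pairs inside the interdicted set.
\end{proof}

\subsection{Planarity and mutual information}

Finally, two known hardness results show that Theorem~\ref{thm:scheme} needs both of these hypotheses. The instances have no roads, so the two-way condition holds trivially.

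\begin{proposition}
There is a constant $\eps_0>0$ such that achieving additive error $\eps_0$ is NP-hard on each of the following classes with $D=A$, $r=1/2$ and $q=0$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item planar networks with an unrestricted scenario distribution;
\item general networks with one scenario.
\end{enumerate}
\end{proposition}
\begin{proof}
For some $\delta>0$, it is NP-hard to distinguish graphs with a vertex cover of a given size $b$ from graphs in which any $b$ vertices leave at least a $\delta$ fraction of the edges uncovered \cite{petrank1994}. Create a hub $o$. For each vertex $v$, create nodes $v,v',v''$, an arc $(v',v'')$ of cost $1$, and arcs $(v,v')$, $(o,v')$, $(v'',v)$, $(v'',o)$ of cost $b+1$. The network is planar. Give each edge $uv$ one scenario $(u,v)$, all with equal probability. Its only simple path is $u,u',u'',o,v',v'',v$. Thus $V(x)$ is $2^{-6}$ times the fraction of uncovered edges, which proves (i).

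It is NP-hard to decide whether deleting $b$ arcs of a digraph can destroy all $s$--$t$ paths with at most four arcs \cite{baier2010}. With unit costs, the two answers give $V^*\le1/32$ and $V^*\ge1/16$, respectively. This proves (ii).
\end{proof}

\section{Conclusion}

On planar networks, the path-based approach to SNIP can be carried all the way to the convex hull for each destination. It suffices to consider together the three paths that start at the corners of a face. When checkpoints have a baseline chance of detection, SNIP also admits additive approximation schemes as long as origin and destination have bounded mutual information.

These results are theoretical. We have run no experiments, and the constants in Theorem~\ref{thm:scheme} are very large. Solving \eqref{eq:lp} by column generation would be a natural first computational step. We have not determined the exact complexity for two destinations, or whether Theorem~\ref{thm:scheme} can be made polynomial with one-way roads. Our methods also need a bound on the $\eps$-depth, so they do not give an approximation scheme for unrestricted planar shortest-path interdiction.

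\end{document}
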